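\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\TCLM}{\texttt{TC-LM}}
\newcommand{\Level}{\texttt{Level}}
\newcommand{\Tilt}{\texttt{Tilt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nopt}{N_{\mathrm{opt}}}
\newcommand{\Ncert}{N_{\mathrm{cert}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

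\title{\bfseries\Large The Dimension-Free Cost of Valid Accuracy Certificates\\ under Unknown H\"older Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how fast a first-order method can \emph{certify} an approximate minimizer of a convex function on a compact convex set, when the function has H\"older growth with an unknown exponent $p$ and constant $c$. The certificate must remain valid even if this growth fails. We show that the cost depends on the diameter $W$ of the solution set, a quantity absent from the usual convergence rates. For $L$-Lipschitz objectives and $p>1$, a parameter-free level method certifies an objective gap $\epsilon$ with $O\bigl(L^2((\epsilon/c)^{1/p}+W)^2/\epsilon^2\bigr)$ oracle calls, plus a logarithmic term. We prove a matching lower bound for randomized methods in high dimension, for small $\epsilon$ and $L/c$ above a fixed threshold. Certification is thus as cheap as optimization when the minimizer is unique. Under sharp growth, it takes $O(\log(1/\epsilon))$ calls if $W=0$, but $\Omega(\epsilon^{-2})$ calls in the worst case for any fixed $W>0$. We obtain the corresponding bounds for distance certificates that must be valid under a conservative growth assumption, which addresses a question of Weraarchakul and Zheng. Both bounds extend to gradients that are H\"older continuous of order $\nu<p-1$; when $\nu>0$ and $W>0$, the upper bound needs one tuned integer or an extra squared logarithmic factor.
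\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
    \min_{x\in C}\; f(x),
\end{equation}
where $C\subset\R^n$ is a known compact convex set of diameter $D>0$, and $f$ is a continuous convex function accessed through its values and subgradients. We write $X^\star$ for the solution set and $f^\star$ for the optimal value. Our interest is in bounds on the number of oracle calls that do not depend on $n$.

For $L$-Lipschitz objectives, reaching $f(x)-f^\star\le\epsilon$ takes $\Theta(L^2D^2/\epsilon^2)$ calls in the worst case \cite{NY83}. Far fewer are needed under the H\"older growth condition
\begin{equation}\label{eq:growth}
    f(x)-f^\star\ge c\,\dist(x,X^\star)^p,\qquad\forall x\in C,
\end{equation}
with $c>0$ and $p\ge1$. The count drops to $O(\epsilon^{-2(p-1)/p})$ for $p>1$, and to $O(\log(1/\epsilon))$ in the sharp case $p=1$. These rates are attained by the Polyak stepsize \cite{Polyak69}, which uses $f^\star$, and by decaying stepsizes and restarts \cite{Goffin77,NN85,JM20}, which use $(p,c)$. Wang \cite{Wang25} gave matching lower bounds for methods that stay in the span of past subgradients. A further line of work obtains the same rates without this information, first up to logarithmic factors \cite{RA20,RG22} and recently without them \cite{WG26,JTZ26}.

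These adaptive results bound the time until an iterate \emph{is} accurate. To stop, a user needs to \emph{know} that it is accurate. Classical accuracy certificates \cite{LNN95,NOR10} supply this knowledge for every convex function, but their dimension-free guarantee is the slow rate $O(\epsilon^{-2})$. Weraarchakul and Zheng \cite{WZ26} introduced a distance-certified subgradient method (\texttt{DC-SG}) whose computable bound on $\dist(x_k,X^\star)$ decreases at the fast rate. That bound is only as reliable as the parameters $(p,c)$ given to the method. Optimistic values can make it false, and pessimistic values make it slow. They ask whether the growth parameters can be estimated adaptively without losing validity.

We formalize the question by separating the instances on which a method must be correct from those on which it should be fast. A \emph{gap certificate} must be correct for every convex function. A \emph{distance certificate} must be correct for every convex function that satisfies \eqref{eq:growth} with a known, conservative pair $(p_0,c_0)$, which we call the prior. In both cases, the cost is measured on functions with better, unknown growth $(p,c)$.

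In this paper, we determine this cost. It depends on a parameter that does not appear in any of the rates above, namely the diameter $W$ of the solution set. For $L$-Lipschitz objectives and $p>1$, certifying a gap $\epsilon$ takes on the order of
\begin{equation}\label{eq:intro-gap}
    \frac{L^2}{c^{2/p}\,\epsilon^{2-2/p}}+\frac{L^2W^2}{\epsilon^2}
\end{equation}
calls. Certifying a distance $r$ takes on the order of
\begin{equation}\label{eq:intro-dist}
    \frac{L^2}{c^{2/p}\,(c_0r^{p_0})^{2-2/p}}+\frac{L^2\min\{W,r\}^2}{(c_0r^{p_0})^2}
\end{equation}
calls. The upper bounds hold up to an additive logarithm, and are attained by a tilt-certified level method (\TCLM) that knows none of $f^\star,L,p,c,W$ (\Cref{thm:upper}). The lower bounds hold for randomized methods in sufficiently high dimension, when the tolerance is small and $L$ exceeds a constant multiple of $cD^{p-1}$ (\Cref{thm:lower}). For $p=1$, the same bounds hold, except that the first term of each upper bound gains a logarithmic factor. \Cref{tab:summary} lists the exponents.

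\begin{table}[t]
\centering
\caption{Worst-case dimension-free cost for Lipschitz objectives as the tolerance tends to zero, with true exponent $p>1$, prior exponent $p_0\ge p$, and all other parameters fixed as in \Cref{thm:lower}.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccl}
\toprule
Task & Unique minimizer & Fixed $W>0$ & Reference\\
\midrule
Reach gap $\epsilon$ & $\epsilon^{-2(p-1)/p}$ & $\epsilon^{-2(p-1)/p}$ & \cite{NN85,Wang25}\\
Certify gap $\epsilon$ & $\epsilon^{-2(p-1)/p}$ & $\epsilon^{-2}$ & This work\\
\midrule
Reach distance $r$ & $r^{-2(p-1)}$ & $r^{-2(p-1)}$ & \cite{JM20,Wang25}\\
Certify distance $r$ & $r^{-2p_0(p-1)/p}$ & $r^{-2(p_0-1)}$ & This work\\
\bottomrule
\end{tabular}
\end{table}

Three conclusions follow. First, if the minimizer happens to be unique, a gap certificate that assumes only convexity converges as fast as the gap itself. Second, distance certificates can then adapt, but only in part. Under quadratic growth ($p=p_0=2$), the cost is $L^2/(c\,c_0r^2)$, the geometric mean of the costs for the true and the assumed constant. Third, if the solution set is large, growth gives no worst-case benefit beyond the prior. There are sharp problems with a bounded condition number that can be solved in $O(\log(1/\epsilon))$ calls, but need $\Omega(\epsilon^{-2})$ calls to be certified.

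The positive result rests on running a restart scheme in both directions. \TCLM{} first moves down through geometrically decreasing objective levels to find a good point. It then moves up through the same levels to build the certificate. At each level of the second pass, it tilts $f$ by a multiple of the current certificate's slope, and uses the subgradients found there to cancel most of that slope. We carry out the analysis for every order $\nu\in[0,1]$ of H\"older smoothness with $p>1+\nu$, as well as for sharp Lipschitz problems.

The paper proceeds as follows. \Cref{sec:prelim} defines the problem classes and the notion of validity. \Cref{sec:method} develops \TCLM. \Cref{sec:complexity} states the upper and lower bounds, proves the former, and compares them with earlier work. \Cref{sec:lower} proves the lower bounds, and \Cref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

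All norms are Euclidean, $\Ball(x,\rho)$ is a closed ball, and $P_Q$ is the projection onto $Q$. An \emph{instance} is a continuous convex function $f$ on $C$ together with an oracle. At $x\in C$, the oracle returns $f(x)$ and a vector $g(x)$ such that
\[
    \ell_x(y):=f(x)+\langle g(x),y-x\rangle\le f(y),\qquad\forall y\in C.
\]
We count oracle calls only.

\begin{definition}[Problem class]
Let $\nu\in[0,1]$, $M,c>0$, $p\ge1+\nu$, and $W\in[0,D]$. The class $\F=\F(\nu,M,p,c,W)$ consists of the instances that satisfy \eqref{eq:growth}, $\diam X^\star\le W$, and
\begin{equation}\label{eq:smooth}
    f(y)-\ell_x(y)\le M\|y-x\|^{1+\nu},\qquad\forall x,y\in C.
\end{equation}
\end{definition}

If $\|g(x)\|\le L$ on $C$, then \eqref{eq:smooth} holds with $\nu=0$ and $M=2L$. We call this the Lipschitz case. Functions with Lipschitz gradients correspond to $\nu=1$.

\begin{definition}[Valid methods]\label{def:valid}
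Consider a possibly randomized method that queries points of $C$ and may stop with an output $x\in C$.
\begin{enumerate}
\item It is \emph{$\epsilon$-gap-valid} if, on every instance, the probability that it stops with $f(x)-f^\star>\epsilon$ is at most $1/3$.
\item It is \emph{$r$-distance-valid} for the prior $(p_0,c_0)$ if, on every instance that satisfies \eqref{eq:growth} with $(p_0,c_0)$, the probability that it stops with $\dist(x,X^\star)>r$ is at most $1/3$.
\end{enumerate}
\end{definition}

The error probability serves only to strengthen the lower bounds. Our method is deterministic and never errs. It stops on the usual test of bundle methods. For $e\ge0$, let
\[
    \partial_ef(x):=\{G\in\R^n\mid f(y)\ge f(x)-e+\langle G,y-x\rangle,\ \forall y\in C\}.
\]
We call $(x,G,e)$ an \emph{$(\epsilon,r)$-certificate} if $G\in\partial_ef(x)$ and $e+r\|G\|\le\epsilon$. The following standard observation shows that this test covers both tasks.

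\begin{lemma}[Certificates imply accuracy]\label{lem:certificate}
Let $(x,G,e)$ be an $(\epsilon,r)$-certificate. If $r=D$, then $f(x)-f^\star\le\epsilon$. If $f$ satisfies \eqref{eq:growth} with $(p_0,c_0)$ and $\epsilon=c_0r^{p_0}/2$, then $\dist(x,X^\star)\le r$.
\end{lemma}

\begin{proof}
Let $d=\dist(x,X^\star)$. Taking $y=P_{X^\star}(x)$ gives $f(x)-f^\star\le e+\|G\|d$, which proves the first claim. If $d>r$, the same inequality gives $c_0d^{p_0}\le\epsilon d/r$. Hence $c_0r^{p_0}\le\epsilon$, a contradiction.
\end{proof}

Throughout, we use the notation
\begin{equation}\label{eq:notation}
    \beta:=\frac{2}{1+3\nu},\qquad R(\delta):=\Bigl(\frac{\delta}{c}\Bigr)^{1/p},\qquad
    T(\rho,\delta):=\Bigl(\frac{16M\rho^{1+\nu}}{\delta}\Bigr)^{\beta}.
\end{equation}
Under \eqref{eq:growth}, a point with gap at most $\delta$ lies within $R(\delta)$ of $X^\star$. Note that $R(2\delta)\le2R(\delta)$.

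\section{A tilt-certified level method (\TCLM)}\label{sec:method}

We first recall a level subroutine. We then introduce the tilting step, which is the main new ingredient, and assemble the method.

\subsection{A level subroutine}

\Cref{alg:level} is a single phase of the accelerated level method of Lan \cite{Lan15}; see also \cite{LNN95,CLOZ19}. We apply it to functions $\phi$ equal to $f$ plus a known linear term. One call to the oracle for $f$ gives the linearization $\ell_y^\phi$ of $\phi$ at $y$, and $\phi$ satisfies \eqref{eq:smooth} whenever $f$ does. We include the analysis in the form needed below.

\begin{algorithm}[t]
\caption{$\Level(\phi,x,\delta,B)$}
\label{alg:level}
\begin{algorithmic}[1]
\Require A center $x\in C$, a decrement $\delta>0$, and an integer budget $B\ge1$.
\State Set $\bar\phi=\phi(x)-\delta$ and $u_0=z_0=x$.
\For{$k=1,\ldots,B$}
    \State Set $\alpha_k=2/(k+1)$ and query $y_k=(1-\alpha_k)u_{k-1}+\alpha_kz_{k-1}$.
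    \State Set $\mu_k=\max_{i\le k}\ell^\phi_{y_i}$ and $Q_k=\{y\in C\mid\mu_k(y)\le\bar\phi\}$. If $Q_k=\emptyset$, \Return $(x,0)$.
    \State Set $z_k=P_{Q_k}(x)$ and $u_k=(1-\alpha_k)u_{k-1}+\alpha_kz_k$.
\EndFor
\State \Return $(u_B,G)$, where $G$ is the shortest vector with $\mu_B(y)\ge\bar\phi+\langle G,y-x\rangle$ on $C$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Descent or small slope]\label{lem:level}
The output $(u,G)$ of \Cref{alg:level} is well defined and satisfies $G\in\partial_\delta\phi(x)$. If \eqref{eq:smooth} holds and $B\ge T(\rho,\delta)$ for some $\rho>0$, then at least one of the following holds:
\begin{enumerate}
\item[(a)] $\phi(u)\le\phi(x)-\tfrac34\delta$;
\item[(b)] $\|G\|\le\delta/\rho$, and $\phi>\phi(x)-\delta$ on $C\cap\Ball(x,\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If some $Q_k$ is empty, then $\phi>\bar\phi$ on $C$. Thus $0\in\partial_\delta\phi(x)$ and (b) holds.

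Otherwise, let $d=\|z_B-x\|$. Since $y_1=x$, we have $\mu_B(x)=\phi(x)$, so $d>0$. Moreover, $\mu_B(y)>\bar\phi$ for all $y\in C$ with $\|y-x\|<d$. Convexity along segments from $x$ then gives
\[
    \mu_B(y)\ge\bar\phi-\frac{\delta}{d}\|y-x\|,\qquad\forall y\in C.
\]
Apply the minimax theorem to $\mu_B(y)-\langle G,y-x\rangle$ on $C\times\Ball(0,\delta/d)$. It shows that the vector $G$ exists and that $\|G\|\le\delta/d$. Since $\mu_B\le\phi$, we have $G\in\partial_\delta\phi(x)$. If $d>\rho$, this also proves (b).

Suppose that $d\le\rho$, and put $s_k=\|z_k-z_{k-1}\|$. The sets $Q_k$ are nested, so $\|z_k-x\|^2\ge\|z_{k-1}-x\|^2+s_k^2$. Hence $\sum_ks_k^2\le\rho^2$. By \eqref{eq:smooth} and $\ell^\phi_{y_k}(z_k)\le\bar\phi$,
\[
    \phi(u_k)-\bar\phi\le(1-\alpha_k)\bigl(\phi(u_{k-1})-\bar\phi\bigr)+M(\alpha_ks_k)^{1+\nu}.
\]
Multiply by $k(k+1)$ and sum over $k$. Using $k(k+1)\alpha_k^{1+\nu}\le4B^{1-\nu}$ and H\"older's inequality, we obtain
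\[
    \phi(u_B)-\bar\phi\le\frac{4MB^{1-\nu}\,B^{(1-\nu)/2}\rho^{1+\nu}}{B^2}
    =\frac{4M\rho^{1+\nu}}{B^{1/\beta}}\le\frac{\delta}{4}.
\]
This is (a).
\end{proof}

\subsection{Reducing the slope by tilting}

Suppose that $x$ has a gap of order $\epsilon$. With a budget comparable to the cost of finding $x$, \Cref{lem:level} produces an $O(\epsilon)$-subgradient of norm about $\epsilon/R(\epsilon)$. A gap certificate needs the much smaller norm $\epsilon/D$. Asking \Cref{lem:level} for this norm directly costs $T(D,\epsilon)$, which forfeits the benefit of growth.

Instead, we cancel the current slope $G$ with a new approximate subgradient close to $-G/\tau$, added with a small weight $\tau$. Because the weight is small, the new vector may have a large linearization error. It can therefore be computed on a higher sublevel set, where the problem is better conditioned. Given $\eta,\delta>0$, define
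\begin{equation}\label{eq:tilt}
    \Tilt(x,G,\eta,\delta,B):=\frac{\tau H}{1+\tau},\quad\text{where}\quad
    \tau=\frac{\eta}{4\delta},\quad(\,\cdot\,,H)=\Level\bigl(f+\langle G/\tau,\cdot\rangle,\,x,\,4\delta,\,B\bigr).
\end{equation}

\begin{lemma}[Tilting step]\label{lem:tilt}
Let $G\in\partial_ef(x)$ and $G^+=\Tilt(x,G,\eta,\delta,B)$. Then $G^+\in\partial_{e+\eta}f(x)$. Suppose in addition that \eqref{eq:smooth} holds, that $f(x)\le f^\star+\delta$, and that $\{y\in C\mid f(y)\le f^\star+2\delta\}$ has diameter at most $\varrho$, where $\varrho>0$. If $B\ge T(16\varrho,4\delta)$, then
\[
    \|G\|\le\frac{\eta}{4\varrho}\quad\Longrightarrow\quad\|G^+\|\le\frac{\eta}{16\varrho}.
\]
\end{lemma}

\begin{proof}
By assumption and by \Cref{lem:level}, every $y\in C$ satisfies
\[
    f(y)-f(x)\ge-e+\langle G,y-x\rangle,\qquad
    f(y)-f(x)\ge-4\delta+\langle H-G/\tau,y-x\rangle.
\]
Add $\tau$ times the second inequality to the first and divide by $1+\tau$. This proves the first claim.

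For the second claim, we show that
\begin{equation}\label{eq:cone}
    f(y)-f(x)\ge\frac{\delta}{\varrho}\|y-x\|-2\delta,\qquad\forall y\in C.
\end{equation}
If $\|y-x\|\le\varrho$, the right-hand side is at most $-\delta\le f^\star-f(x)$. If $\|y-x\|>\varrho$, every point of the segment $[x,y]$ farther than $\varrho$ from $x$ has value above $f^\star+2\delta\ge f(x)+\delta$. Convexity then gives $f(y)-f(x)\ge\delta\|y-x\|/\varrho$. Thus \eqref{eq:cone} holds.

The assumption on $G$ means that $\|G/\tau\|\le\delta/\varrho$. By \eqref{eq:cone}, the tilted function $\phi=f+\langle G/\tau,\cdot\rangle$ satisfies $\phi\ge\phi(x)-2\delta$ on $C$. Alternative (a) of \Cref{lem:level} would require a decrease of $3\delta$, so (b) holds. Hence $\|G^+\|\le\tau\|H\|\le\tau\cdot4\delta/(16\varrho)=\eta/(16\varrho)$.
\end{proof}

The diameter of the sublevel set enters through \eqref{eq:cone}. A bound on its distance to $X^\star$ would not suffice, since a small tilt can move the minimizer across the whole solution set.

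\subsection{The method and its validity}

\TCLM{} is listed in \Cref{alg:tclm}. Each round has a downward pass that finds $x$, a seed call that produces a first slope, and an upward pass that reduces this slope. The budget doubles between rounds. The depth $q$ makes the downward pass go below the target level. It is useful only for smooth problems with several minimizers, and should otherwise be left at $q=0$.

\begin{algorithm}[t]
\caption{Tilt-certified level method (\TCLM)}
\label{alg:tclm}
\begin{algorithmic}[1]
\Require Tolerances $\epsilon>0$ and $r\in(0,D]$, and an integer depth $q\ge0$ (default $q=0$).
\State Choose $x_0,x_0'\in C$ with $\|x_0-x_0'\|=D$, and set $\Delta=D\max\{\|g(x_0)\|,\|g(x_0')\|\}$.
\State If $\Delta\le\epsilon$, \Return $(x_0,g(x_0),0)$.
\State Set $\delta_j=2^{j-q}\epsilon/8$ for $j\ge0$, and $J=\min\{j\mid\delta_j\ge\Delta\}$.
\For{$B=J,2J,4J,\ldots$}
    \State Set $x=x_0$ and $B_j=\lceil B/J+B/(j+1)^2\rceil$ for $0\le j<J$.
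    \For{$j=J-1,\ldots,0$}\Comment{downward pass}
        \State Twice: compute $(u,\cdot)=\Level(f,x,\delta_j,B_j)$, and set $x=u$ if $f(u)<f(x)$.
    \EndFor
    \State Compute $(\cdot,G)=\Level(f,x,2\delta_0,B)$, and set $e=2\delta_0$, $\eta=\epsilon/8$.\Comment{seed}
    \For{$j=q,\ldots,J-1$}\Comment{upward pass}
        \State Compute $G^+=\Tilt(x,G,\eta,\delta_j,B_j)$ according to \eqref{eq:tilt}.
        \State If $\|G^+\|\le\|G\|/2$, replace $(G,e,\eta)$ by $(G^+,e+\eta,\eta/2)$.
    \EndFor
    \State If $e+r\|G\|\le\epsilon$, \Return $(x,G,e)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Unconditional validity]\label{prop:valid}
On every instance and for every depth, any output of \TCLM{} is an $(\epsilon,r)$-certificate. Moreover, $e\le\epsilon/2$ throughout.
\end{proposition}

\begin{proof}
The inclusion $G\in\partial_ef(x)$ holds after the seed call by \Cref{lem:level}, and it is preserved by the first claim of \Cref{lem:tilt}. Neither fact uses smoothness or growth. Since $\eta$ is halved whenever it is added to $e$, we have $e\le2\delta_0+\epsilon/4\le\epsilon/2$.
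\end{proof}

By \Cref{lem:certificate}, \TCLM{} is $\epsilon$-gap-valid when run with $r=D$. It is $r$-distance-valid when run with $\epsilon=c_0r^{p_0}/2$.

\section{The complexity of certification}\label{sec:complexity}

We now bound the cost of \TCLM{} and state the matching lower bounds. Define
\begin{equation}\label{eq:complexities}
    \Nopt(\epsilon):=\Bigl(\frac{MR(\epsilon)^{1+\nu}}{\epsilon}\Bigr)^{\beta},\qquad
    \Ncert(\epsilon,w):=\Nopt(\epsilon)\Bigl(1+\frac{w}{R(\epsilon)}\Bigr)^{\omega},\qquad
    \omega:=\beta\,\frac{p-1-\nu}{p-1},
\end{equation}
with $\omega:=2$ when $(p,\nu)=(1,0)$. Thus $\omega=2$ whenever $\nu=0$. For $p>1+\nu$, the quantity $\Nopt(\epsilon)$ is the classical bound for reaching a gap $\epsilon$ with known parameters \cite{NN85,RA20}. The second factor in $\Ncert$ is the price of validity.

\subsection{Upper bounds}

\begin{theorem}[Cost of \TCLM]\label{thm:upper}
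Run \TCLM{} on an instance in $\F(\nu,M,p,c,W)$. Let $w=\min\{W,r\}$ and $\mathcal L=\log(2+\Delta/\epsilon)$. The number of oracle calls satisfies the following bounds, with constants that depend only on $p$ and $\nu$.
\begin{enumerate}
\item If $p>1+\nu$, and either $\nu=0$ or $W=0$, then depth $q=0$ gives $O(\Ncert(\epsilon,w)+\mathcal L)$.
\item If $(p,\nu)=(1,0)$, then depth $q=0$ gives $O\bigl((1+M^2/c^2)\mathcal L+M^2w^2/\epsilon^2\bigr)$.
\item If $p>1+\nu$, then depth $q^\star=\bigl\lceil\frac{p}{p-1}\log_2(1+w/R(\epsilon))\bigr\rceil$ gives $O(\Ncert(\epsilon,w)+\mathcal L+q^\star)$. Interleaving all depths gives this bound times $(q^\star+1)^2$, without knowledge of $q^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\Delta>\epsilon$, so $q<J=O(\mathcal L+q)$. Let $R_j=R(\delta_j)$ and $\rho_0=40\max\{2^{-q}w,R_0\}$. We first show that the method stops in any round with
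\begin{equation}\label{eq:budgets}
    B_j\ge T(160R_j,\delta_j)\quad(0\le j<J),\qquad B\ge T(\rho_0,\delta_0).
\end{equation}

\emph{Downward pass.} The gap of $x_0$ is at most $\Delta\le\delta_J$. Suppose that the gap is at most $2\delta_j$ when stage $j$ begins. While it exceeds $\delta_j$, the ball $\Ball(x,2R_j)$ contains a minimizer, whose value is below $f(x)-\delta_j$. This excludes alternative (b) of \Cref{lem:level}, so the call lowers $f(x)$ by at least $\frac34\delta_j$. After two calls, the gap is at most $\delta_j$. By induction, the pass ends with $f(x)\le f^\star+\delta_0$.

\emph{Seed.} A further decrease of $\frac32\delta_0$ is impossible, so \Cref{lem:level} gives $\|G\|\le2\delta_0/\rho_0$. Consider the quantity $\Lambda:=\eta/\|G\|\in(0,\infty]$. Since $\eta=2^q\delta_0$ and $R_q\le2^qR_0$, its initial value satisfies
\begin{equation}\label{eq:seed}
    \Lambda\ge2^{q-1}\rho_0\ge20\max\{w,R_q\}.
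\end{equation}
The acceptance rule ensures that $\Lambda$ never decreases during the upward pass. By \Cref{prop:valid} and $\eta\le\epsilon/8$, the stopping test succeeds if $\Lambda\ge r$ at the end. If $W\ge r$, this follows from \eqref{eq:seed}. We may therefore assume that $w=W$.

\emph{Upward pass.} Let $\varrho_j=5\max\{W,R_j\}$. The set $\{f\le f^\star+2\delta_j\}$ has diameter at most $W+2R(2\delta_j)\le\varrho_j$, and $\varrho_{j+1}\le2\varrho_j$. We claim that $\Lambda\ge4\varrho_j$ when stage $j$ begins. For $j=q$, this is \eqref{eq:seed}.

Assume the claim for some $j$. If $R_{j+1}\le W$, then $\varrho_{j+1}=\varrho_j$ and the claim persists. Otherwise $W<2R_j$, so $16\varrho_j\le160R_j$. By \eqref{eq:budgets} and \Cref{lem:tilt},
\[
    \|G^+\|\le\frac{\eta}{16\varrho_j}.
\]
If $G^+$ is accepted, the new value of $\Lambda$ is at least $8\varrho_j$. If it is rejected, then $\|G\|<2\|G^+\|$, and again $\Lambda\ge8\varrho_j$. In both cases $\Lambda\ge4\varrho_{j+1}$.

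The pass thus ends with $\Lambda\ge4\varrho_J$. Both $x_0$ and $x_0'$ have gap at most $\delta_J$, so $\varrho_J\ge D\ge r$. The method stops.

\emph{Counting calls.} A round uses $O(B)$ calls, because $\sum_{j<J}B_j\le3B+J\le4B$. Since $B$ doubles, the total is $O(J+B^\star)$, where $B^\star$ is the least budget that satisfies \eqref{eq:budgets}. Put $\gamma=\beta(1-(1+\nu)/p)$ and $\chi=1+w/R(\epsilon)$. From \eqref{eq:notation},
\[
    T(160R_j,\delta_j)=O\bigl(\Nopt(\epsilon)\,2^{(q-j)\gamma}\bigr),\qquad
    T(40\cdot2^{-q}w,\delta_0)=O\bigl(\Nopt(\epsilon)\,\chi^{\beta(1+\nu)}2^{-q\beta\nu}\bigr).
\]
If $p>1+\nu$, then $\gamma>0$ and $(j+1)^22^{-j\gamma}$ is bounded. Using $B_j\ge B/(j+1)^2$, we obtain
\[
    B^\star=O\Bigl(\Nopt(\epsilon)\bigl[2^{q\gamma}+\chi^{\beta(1+\nu)}2^{-q\beta\nu}\bigr]\Bigr).
\]
For $q=0$, the bracket is $O(\chi^2)$ if $\nu=0$, and $O(1)$ if $W=0$. This proves the first statement. For $q=q^\star$, both terms in the bracket are $O(\chi^\omega)$. Giving depth $q$ a share of the calls proportional to $(q+1)^{-2}$ completes the proof of the third statement. Finally, if $(p,\nu)=(1,0)$, then $\gamma=0$ and $\Nopt(\epsilon)=M^2/c^2$. Using $B_j\ge B/J$ proves the second statement.
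\end{proof}

\subsection{Lower bounds}

The next theorem applies to all valid methods, whatever their stopping rule. It also covers methods designed for one particular class $\F$.

\begin{theorem}[Cost of any valid method]\label{thm:lower}
Suppose that $p>1+\nu$ or $(p,\nu)=(1,0)$, and let $p_0\ge p$. There is a constant $A=A(p,\nu,p_0)$ with the following property. Let $M\ge AcD^{p-1-\nu}$ and $C=\Ball(0,D/2)\subset\R^n$, with $n$ sufficiently large in terms of the other parameters and the tolerance. Consider a randomized method that, on every instance in $\F(\nu,M,p,c,W)$, stops within $k$ calls with probability at least $2/3$.
\begin{enumerate}
\item If it is $\epsilon$-gap-valid and $\epsilon\le c(D/4)^p$, then $k+1\ge\Ncert(\epsilon,W)/A$.
\item If it is $r$-distance-valid for a prior with $c_0D^{p_0}\le cD^p$, and $r\le D/6$, then
\[
    k+1\ge\Ncert\bigl(c_0r^{p_0},\min\{W,r\}\bigr)/A.
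\]
\end{enumerate}
\end{theorem}

The proof is given in \Cref{sec:lower}. The conditions on the prior say that it is conservative, that is, $c_0t^{p_0}\le ct^p$ on $[0,D]$. In the first statement, one may take $p_0=p$. Setting $\nu=0$ and $M=2L$ in the two theorems gives the bounds announced in the introduction.

\begin{corollary}[Lipschitz objectives]\label{cor:lipschitz}
Let $\nu=0$ and $M=2L$, and assume the conditions of \Cref{thm:lower}. If $p>1$, the optimal worst-case cost of a gap-valid method is of order \eqref{eq:intro-gap}, and that of a distance-valid method is of order \eqref{eq:intro-dist}, up to an additive $O(\mathcal L)$. \TCLM{} with $q=0$ attains both. If $p=1$, the lower bounds still hold, and the upper bounds hold with their first terms multiplied by $\mathcal L$.
\end{corollary}

\begin{remark}[Information that does not help]
For $\nu=0$ and $A$ large enough, every function in the proof of \Cref{thm:lower} has subgradients bounded by $M/2$ on $C$. The lower bounds therefore persist if validity is required only for $L$-Lipschitz instances with a known $L$. Also, when $p>1$ or $W>0$, the bound \eqref{eq:intro-dist} tends to infinity as $c_0\to0$. In these cases, a dimension-free distance certificate is impossible without a prior. \hfill$\square$
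\end{remark}

\subsection{Comparison with the state of the art}

Run with a prior exponent $p_0>1$, \texttt{DC-SG} certifies a small distance $r$ in $O(L^2/(c_0^2r^{2(p_0-1)}))$ calls \cite{WZ26}. This is the value of \eqref{eq:intro-dist} for $W\ge r$. In that regime, no valid procedure for estimating the growth parameters improves its worst-case order, even when the true function is sharp. For a unique minimizer with $p>1$, \TCLM{} lowers the exponent from $2(p_0-1)$ to $2p_0(p-1)/p$. For $p=1$, it makes the cost logarithmic. On the other hand, \texttt{DC-SG} has much cheaper iterations: \TCLM{} needs function values and projections onto cutting-plane level sets.

The adaptive methods of \cite{RA20,RG22,WG26,JTZ26} address the cost of reaching a given accuracy. Zhang and Sra \cite{ZS25} use a local cutting-plane certificate, close in spirit to the output of \Cref{alg:level}, which yields a gap bound once a growth constant is supplied. Unconditional certificates are studied in \cite{LNN95,NOR10,Lan15} and more recently in \cite{GW26,Gladin26}. To our knowledge, these works give neither an unconditional certificate with the dimension-free rate of the unknown growth class, nor a lower bound separating certification from optimization on that class. If $f^\star$ is known, the gap can simply be read off. Thus, for sharp problems with $W>0$, knowing $f^\star$ reduces the cost of certification from $\Omega(\epsilon^{-2})$ to $O(\log(1/\epsilon))$.

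For smooth problems, a common stopping rule asks for a gradient mapping of norm $O(\epsilon/D)$. With $\nu=1$ and $p>2$, the adaptive method of Ito and Fukuda \cite{IF21} reaches this in about $\epsilon^{-(p-2)/(2(p-1))}$ calls, up to logarithms. \Cref{thm:lower} shows that this exponent is optimal among all gap-valid methods when $W>0$ is fixed. For a unique minimizer, \Cref{thm:upper} improves it to $(p-2)/(2p)$. Under quartic growth, for example, the cost falls from $\epsilon^{-1/3}$ to $\epsilon^{-1/4}$.

Our tools have several precedents. The downward pass is a scheduled restart in the sense of \cite{NN85,RA20}. Rescaling a residual and cancelling it again is a form of iterative refinement. It is used for approximate Carath\'eodory representations in \cite{MPVW17}, and a geometric cancellation of normal subgradient components appears in \cite{DJ22}. The tilting step applies this idea across sublevel sets while controlling the linearization error. Finally, the distinction between adaptive estimation and adaptive valid inference is classical for nonparametric confidence intervals \cite{Low97,CL04}, and \Cref{def:valid} is modeled on it.

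\section{Proof of the lower bounds}\label{sec:lower}

We construct an instance in $\F$ whose answers are also consistent with a second convex function, on which the method's output is wrong. We use the standard devices of hidden coordinates \cite{NY83}, local smoothing \cite{GN15}, and random rotations \cite{WS17}. Throughout this section, $C=\Ball(0,D/2)$.

\subsection{Hard families}

Let $V=(v_0,\ldots,v_m)$ be orthonormal in $\R^n$, and write $\xi_i(x)=\langle v_i,x\rangle$. For $\zeta>0$ and $1\le k\le m$, let
\[
    Z_k:=\{y\in C\mid|\xi_i(y)|\le\zeta\ \text{ for } i=0 \text{ and for } k\le i\le m\}.
\]
These sets increase with $k$.

\begin{definition}[Hard family]
Let $0<w\le D/4$ and $\Gamma>0$. Consider convex functions $f_V:\R^n\to\R$, defined for all $n>m$ and all $V$, with the oracle that returns the shortest subgradient. They form a \emph{$(w,\Gamma)$-hard family of length $m$} if the following hold for all $\zeta$ below a threshold independent of $n$ and $V$.
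\begin{enumerate}
\item[(H1)] The restriction of $f_V$ to $C$ lies in $\F$, and $f_V(y)\ge2c(2\|y\|)^p$ for $y\in C$ with $\|y\|\ge4w$.
\item[(H2)] For each $k$, there is a convex function $f^{(k)}$, depending on $V$ only through $v_1,\ldots,v_k$, that agrees with $f_V$ in a neighborhood of every point of $Z_k$.
\item[(H3)] Let $\bar z=-wm^{-1/2}\sum_{i=1}^mv_i$. There is $t\le0$ such that every $y\in Z_m$ satisfies
\[
    \ell_y(\bar z)\le t,\qquad f_V(y)\ge t+\Gamma,\qquad|\langle g(y),v_0\rangle|\le\frac{\Gamma}{2D}.
\]
\end{enumerate}
\end{definition}

\begin{lemma}[Hard families defeat valid methods]\label{lem:reduction}
Suppose that a $(w,\Gamma)$-hard family of length $m$ exists and that $n$ is sufficiently large. Consider a method that stops within $m-1$ calls with probability at least $2/3$ on every instance in $\F$.
\begin{enumerate}
\item If $\Gamma>\epsilon$, it is not $\epsilon$-gap-valid.
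\item If $p_0\ge p$, $c_0D^{p_0}\le cD^p$, $w\le r\le D/6$, and $\Gamma\ge2c_0(7r)^{p_0}$, it is not $r$-distance-valid.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an admissible $\zeta$, with $\zeta<r$ in the second case, and draw $V$ uniformly at random. Regard the output as a final query. Consider an auxiliary run, cut off at $m$ queries, in which the $k$th query $x_k$ is answered using $f^{(k)}$.

Given the method's random choices and $v_1,\ldots,v_{k-1}$, the point $x_k$ is fixed. Each of $v_0,v_k,\ldots,v_m$ is then uniform on the unit sphere of a subspace of dimension at least $n-m$. By Chebyshev's inequality and a union bound, the probability that $x_k\notin Z_k$ for some $k$ is at most
\[
    \frac{m(m+1)D^2}{\zeta^2(n-m)}.
\]
This is less than $1/3$ for large $n$. Outside this event, (H2) shows that the auxiliary run coincides with the run on $f_V$. Hence there is a fixed $V$ for which, with probability greater than $1/3$, the method stops on $f_V$ with all its queries and its output in $Z_m$. On this event, it behaves identically on any instance with the same oracle answers on $Z_m$.

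For the first statement, take $\tilde f=\sup_{y\in Z_m}\ell_y$. This convex Lipschitz function agrees with $f_V$ on $Z_m$ and admits the same subgradients there. By (H3), it is at least $t+\Gamma$ on $Z_m$ and at most $t$ at $\bar z\in C$. The output therefore has a gap greater than $\epsilon$.

For the second statement, let $\tilde z=\bar z+2rv_0$ and $\tilde t=t+\Gamma/2$. Then $\|\tilde z\|\le3r$, so $\tilde z\in C$. Define
\[
    \tilde f(x):=\max\Bigl\{\sup_{y\in Z_m}\ell_y(x),\ \tilde t+c_0\|x-\tilde z\|^{p_0}\Bigr\}.
\]
By (H3), $\ell_y(\tilde z)\le\tilde t$ for all $y\in Z_m$. Thus $\tilde z$ is the unique minimizer of $\tilde f$, and $\tilde f$ satisfies the prior.

It remains to check that $\tilde f=f_V$ on $Z_m$. For $y\in Z_m$, property (H3) and $t\le0$ give
\[
    f_V(y)-\tilde t\ge\tfrac12\bigl(f_V(y)-t\bigr)\ge\tfrac12\max\{\Gamma,f_V(y)\}.
\]
If $\|y\|\le4r$, then $c_0\|y-\tilde z\|^{p_0}\le c_0(7r)^{p_0}\le\Gamma/2$. If $\|y\|>4r$, then $\|y-\tilde z\|\le2\|y\|\le D$, and (H1) gives $c_0\|y-\tilde z\|^{p_0}\le c(2\|y\|)^p\le f_V(y)/2$. In both cases $\tilde f(y)=f_V(y)$, and $g(y)$ is a subgradient of $\tilde f$ at $y$. Finally, every point of $Z_m$ is at distance at least $2r-\zeta>r$ from $\tilde z$.
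\end{proof}

Both constructions below use an elementary error bound. Let $K$ be a closed convex set that contains a point $z$ with $\|z\|\le w$. Then
\begin{equation}\label{eq:regularity}
    \dist\bigl(x,K\cap\Ball(0,2w)\bigr)\le4\dist(x,K)+3(\|x\|-2w)_+,\qquad\forall x\in\R^n.
\end{equation}
To see this, let $x'=P_K(x)$ and $s=(\|x'\|-2w)_+\le\dist(x,K)+(\|x\|-2w)_+$. The point $x'+\frac{s}{s+w}(z-x')$ lies in $K\cap\Ball(0,2w)$ and is within $3s$ of $x'$.

\subsection{A sharp construction}

The first family has a truncated orthant as its solution set. All the subgradients that a method can find are also consistent with a function that keeps decreasing inside the orthant.

\begin{lemma}[Sharp hard family]\label{lem:sharp}
Let $(p,\nu)=(1,0)$, $M\ge22c$, and $0<4w\le W$. For every $m\ge1$, there is a $(w,\Gamma)$-hard family of length $m$ with $\Gamma=Mw/(8\sqrt m)$.
\end{lemma}

\begin{proof}
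Let $b_i=\frac{w}{2\sqrt m}(32m)^{1-i}$ for $1\le i\le m$, and define
\[
    \pi_j(x):=\Bigl(\sum_{i=1}^j\bigl(\xi_i(x)+b_i\bigr)_+^2\Bigr)^{1/2},\qquad
    F^{(k)}(x):=\max\Bigl\{\max_{1\le j\le k}\Bigl(1-\frac{j}{2m}\Bigr)\pi_j(x),\ \|x\|-2w\Bigr\}.
\]
Set $f^{(k)}=\frac M2F^{(k)}$ and $f_V=f^{(m)}$.

\emph{(H1).} The function $F^{(m)}$ is convex and $1$-Lipschitz, so \eqref{eq:smooth} holds. We have $\pi_m=\dist(\cdot,K)$ for $K=\{x\mid\xi_i(x)\le-b_i,\ 1\le i\le m\}$. The zero set of $F^{(m)}$ is $X=K\cap\Ball(0,2w)$, which lies in $C$ and has diameter at most $W$. Applying \eqref{eq:regularity} with $z=-\sum_ib_iv_i$ gives $\dist(\cdot,X)\le11F^{(m)}$, which proves \eqref{eq:growth}. For $\|y\|\ge4w$, we also have $f_V(y)\ge M\|y\|/4\ge4c\|y\|$.

\emph{(H2).} Let $\zeta\le b_m/4$. Near a point of $Z_k$, we have $|\xi_i|\le b_m/2$ for $i\ge k$. Hence $\pi_k\ge b_k/2$, and for $j>k$,
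\[
    \pi_j-\pi_k\le\sum_{i>k}\tfrac32b_i\le2b_{k+1}\le\frac{\pi_k}{8m}.
\]
It follows that $(1-\frac{j}{2m})\pi_j<(1-\frac{k}{2m})\pi_k$, so $f_V=f^{(k)}$ there.

\emph{(H3).} At $y\in Z_m$, we have $F^{(m)}(y)>0$. All active terms are therefore positive and differentiable, and $\frac2M\ell_y$ is a convex combination of their linearizations. The linearization of $\pi_j$ has the form $\sum_ia_i(\xi_i+b_i)$, with $a_i\ge0$ and $\sum_ia_i^2=1$. Since $\sum_ia_i\ge1$, its value at $\bar z$ is at most $-w/(2\sqrt m)$. The linearization of $\|x\|-2w$ is at most $-w$ at $\bar z$. Thus $\ell_y(\bar z)\le-\Gamma$, and we take $t=-\Gamma$.

Only the term $\|x\|-2w$ contributes to $\langle g(y),v_0\rangle$, and it is active only if $\|y\|\ge2w$. Hence $|\langle g(y),v_0\rangle|\le M\zeta/(4w)$, which is at most $\Gamma/(2D)$ for small $\zeta$.
\end{proof}

\subsection{A construction for general growth and smoothness}

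\begin{lemma}[General hard family]\label{lem:general}
Let $p\ge1+\nu$ and $M\ge A_1cD^{p-1-\nu}$, where $A_1$ is a sufficiently large constant depending on $p$. Let $0<S\le w\le D/4$, and assume that $w=S$ or $4w\le W$. If
\begin{equation}\label{eq:sigma}
    \sigma:=\frac{MS^\nu}{64\,m^{1/\beta}}\ge32c(16S)^{p-1},
\end{equation}
then there is a $(w,\sigma w/4)$-hard family of length $m$.
\end{lemma}

\begin{proof}
Set
\[
    a=\frac{S}{2\sqrt m},\qquad h=\frac{a}{8m},\qquad b_i=a\Bigl(2-\frac im\Bigr),\qquad z=-\sum_{i=1}^mb_iv_i,\qquad\lambda=\sigma\sqrt m.
\]
Then $\|z\|\le S$, $b_i-b_{i+1}=8h$, and $\lambda\le Mh^\nu/4$. Let $\theta=1/(16\sqrt m)$ if $w=S$, and $\theta=0$ otherwise. Define
\begin{align*}
    F^{(k)}(x)&:=\max\Bigl\{\max_{1\le i\le k}\bigl(\xi_i(x)+b_i\bigr),\ \|x\|-2w\Bigr\},\qquad
    F(x):=\max\bigl\{F^{(m)}(x),\ \theta\|x-z\|\bigr\},\\
    \Pi^{(k)}(x)&:=\Bigl(\sum_{i=1}^k\bigl(\xi_i(x)-h\bigr)_+^2\Bigr)^{p/2}+(\|x\|-2w)_+^p.
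\end{align*}
For a convex $1$-Lipschitz function $E$, define its smoothing by
\[
    E_h(x):=\min_{s\in\R^n}\bigl\{E(x-s)+h^{-\nu}\|s\|^{1+\nu}\bigr\}.
\]
The minimum can be restricted to $\|s\|\le h$, so $E-h\le E_h\le E$. For $\nu=0$, we have $E_h=E$. We take
\[
    f_V:=\lambda F_h+14^pc\,\Pi^{(m)},\qquad f^{(k)}:=\lambda F^{(k)}_h+14^pc\,\Pi^{(k)}.
\]

\emph{Smoothness.} For $\nu>0$, the function $\|\cdot\|^{1+\nu}$ satisfies \eqref{eq:smooth} with constant $2$. An infimal convolution inherits this upper bound, as one sees by keeping the minimizing point $x-s$ fixed. Thus $\lambda F_h$ satisfies \eqref{eq:smooth} with constant $2\lambda h^{-\nu}\le M/2$. For $\nu=0$, the same bound follows from Lipschitz continuity.

Each term of $\Pi^{(m)}$ is the $p$th power of the distance to a convex set containing the origin. Since $p\ge1+\nu$, the same argument shows that it satisfies \eqref{eq:smooth} on $C$ with constant $O(D^{p-1-\nu})$. Hence $f_V$ satisfies \eqref{eq:smooth} when $A_1$ is large enough.

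\emph{Growth and (H1).} Let $K=\{x\mid\xi_i(x)\le-b_i,\ 1\le i\le m\}$. The zero set $X$ of $F$ is $\{z\}$ if $w=S$, and $K\cap\Ball(0,2w)$ otherwise. In both cases $X\subset C$, $\diam X\le W$, and $f_V=0$ on $X$. Moreover,
\begin{equation}\label{eq:F-growth}
    F\ge\frac{\dist(\cdot,X)}{16\sqrt m}.
\end{equation}
For $w=S$, this holds by the choice of $\theta$. Otherwise it follows from \eqref{eq:regularity} and $\dist(\cdot,K)\le\sqrt m\,F$.

Let $d=\dist(x,X)$. Suppose first that $d\le16S$. Separating the cases $\|s\|\le d/2$ and $\|s\|>d/2$ in the definition of $F_h$, and using \eqref{eq:F-growth}, $h\le8S$, and $p-1\ge\nu$, we obtain
\[
    F_h(x)\ge\min\Bigl\{\frac{d}{32\sqrt m},\ \frac{(d/2)^{1+\nu}}{h^\nu}\Bigr\}
    \ge\frac{d}{32\sqrt m}\Bigl(\frac{d}{16S}\Bigr)^{p-1}.
\]
By \eqref{eq:sigma}, $\lambda F_h(x)\ge cd^p$.

Suppose next that $d>16S$. Let $\kappa$ be the larger of $(\sum_i(\xi_i(x)-h)_+^2)^{1/2}$ and $(\|x\|-2w)_+$. If $w=S$, then $d\le\kappa+3S$. Otherwise $\dist(x,K)\le\kappa+2S$, and \eqref{eq:regularity} gives $d\le7\kappa+8S$. In both cases $\kappa\ge d/14$, so $14^pc\,\Pi^{(m)}(x)\ge cd^p$. This proves \eqref{eq:growth}. For $\|y\|\ge4w$, the last term of $\Pi^{(m)}$ gives $f_V(y)\ge c(7\|y\|)^p\ge2c(2\|y\|)^p$.

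\emph{(H2).} Let $\zeta\le h/2$, $y\in Z_k$, and $\|x-y\|\le3h/2$. Then $|\xi_i(x)|\le2h$ for $i\ge k$. Therefore,
\[
    \xi_i(x)+b_i<\xi_k(x)+b_k\quad(i>k),\qquad\xi_k(x)+b_k\ge a-2h\ge\tfrac34a.
\]
The term $\theta\|x-z\|$ is also inactive. This is clear if $\theta=0$. If $w=S$, it is at most $a/2$ when $\|x\|\le3S$, and less than $\|x\|-2S$ when $\|x\|>3S$. Hence $F=F^{(k)}$ on $\Ball(y,3h/2)$, and so $F_h=F_h^{(k)}$ on $\Ball(y,h/2)$. On this smaller ball, we also have $\Pi^{(m)}=\Pi^{(k)}$.

\emph{(H3).} Let $y\in Z_m$. By (H2), $\ell_y$ is a minorant of $f^{(m)}$. Since $\Pi^{(m)}(\bar z)=0$ and $w/\sqrt m\ge2a$,
\[
    \ell_y(\bar z)\le\lambda F^{(m)}(\bar z)\le\lambda\Bigl(2a-\frac{w}{\sqrt m}\Bigr)=:t\le0.
\]
Also, $f_V(y)\ge\lambda(\frac34a-h)\ge\lambda a/2$. Consequently,
\[
    f_V(y)-t\ge\lambda\Bigl(\frac{w}{\sqrt m}-\frac{3a}{2}\Bigr)\ge\frac{\lambda w}{4\sqrt m}=\frac{\sigma w}{4}.
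\]

It remains to bound the slope along $v_0$. The function $F^{(m)}$ is unchanged if $\|x\|$ is replaced by $\max\{\|x\|,w\}$ in its definition. For $x\perp v_0$, it therefore satisfies
\[
    F^{(m)}(x+\alpha v_0)\le F^{(m)}(x)+\frac{\alpha^2}{2w}.
\]
The same bound holds for $F^{(m)}_h$, because symmetry and convexity allow a minimizer $s\perp v_0$ in its definition. A similar quadratic bound holds for $\Pi^{(m)}$. Thus, for $x\in C$ with $x\perp v_0$, the even convex function $\alpha\mapsto f^{(m)}(x+\alpha v_0)-f^{(m)}(x)$ lies between $0$ and $A_2\alpha^2$ for $|\alpha|\le D/2$, where $A_2$ is independent of $x$, $n$, $V$, and $\zeta$. Its slopes on $[-\zeta,\zeta]$ are at most $4A_2\zeta$ in absolute value. Taking $\zeta$ small completes the proof.
\end{proof}

\subsection{Proof of \Cref{thm:lower}}

\begin{proof}
For the first statement, let $\bar w=W$. For the second, let $\epsilon=c_0r^{p_0}$ and $\bar w=\min\{W,r\}$. In both cases, put
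\[
    w=\max\{R(\epsilon),\bar w/4\},\qquad m=\lfloor\Ncert(\epsilon,\bar w)/A\rfloor.
\]
The assumptions give $w\le D/4$. In the second statement they also give $w\le r$, since $c_0r^{p_0}\le cr^p$. We may assume that $m\ge1$. By \Cref{lem:reduction}, it suffices to find a $(w,\Gamma)$-hard family of length $m$ with $\Gamma\ge2\cdot7^{p_0}\epsilon$, since this forces $k\ge m$. As $1+\bar w/R(\epsilon)\le5w/R(\epsilon)$ and $\omega\le2$, we have
\begin{equation}\label{eq:m-bound}
    m\le\frac{25}{A}\,\Nopt(\epsilon)\Bigl(\frac{w}{R(\epsilon)}\Bigr)^{\omega}.
\end{equation}

Suppose that $p=1$ and $w>R(\epsilon)$. Then $4w\le W$, and \eqref{eq:m-bound} reads $m\le25M^2w^2/(A\epsilon^2)$. \Cref{lem:sharp} gives $\Gamma\ge\epsilon\sqrt A/40$, which suffices for large $A$.

In all other cases, choose $S$ with $cS^{p-1}w=\epsilon$, taking $S=w$ if $p=1$. Then $S\le w$, and either $S=w$ or $4w\le W$. Substitution in \eqref{eq:complexities} gives
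\[
    \Nopt(\epsilon)\Bigl(\frac{w}{R(\epsilon)}\Bigr)^{\omega}=\Bigl(\frac{MS^\nu}{cS^{p-1}}\Bigr)^{\beta}.
\]
By \eqref{eq:m-bound}, the quantity $\sigma$ in \eqref{eq:sigma} is at least $(A/25)^{1/\beta}cS^{p-1}/64$. For large $A$, \Cref{lem:general} therefore applies, and
\[
    \Gamma=\frac{\sigma w}{4}\ge\frac{(A/25)^{1/\beta}}{256}\,\epsilon\ge2\cdot7^{p_0}\epsilon.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the dimension-free cost of valid gap and distance certificates under H\"older growth with $p>1+\nu$, up to constants and additive logarithms, in the parameter range of \Cref{thm:lower}. For sharp Lipschitz problems, our bounds agree except for the logarithmic factor in the optimization term. Finding a solution depends on how far the sublevel sets extend from the solution set, whereas certifying it also depends on their diameter. As a result, gap certificates adapt fully and distance certificates adapt partially when the minimizer is unique. For Lipschitz problems with a large solution set, neither adapts in the worst case.

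Two questions remain open. One is whether the search over depths can be avoided when $\nu>0$ and $W>0$. The other concerns the shape of the solution set. Our lower bounds for $W>0$ use high-dimensional solution sets, and better bounds may hold when $X^\star$ has low dimension or a large relative interior.

\medskip
\noindent\textbf{Statement on AI use.} This manuscript, including its proofs, was produced by an AI system. It reports no numerical experiments.

\end{document}
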